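# Tsallis-INF against an Arbitrary Opponent: A Short Proof of Logarithmic Pure-Strategy Maximin Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** A player in an unknown zero-sum game may see nothing but her own noisy rewards. Ito, Luo, Maiti, Tsuchiya, and Wu (2026) proved that Tsallis-INF still earns almost the pure maximin value against any adaptive opponent. Its shortfall over $T$ rounds is $O(\sqrt T)$ in every game, $O(\log T)$ if there is a strict pure equilibrium, and bounded if mixing raises the maximin value. Their proof imports two regret theorems and adds a self-bounding argument. We give a short proof of all three bounds from first principles, for the same algorithm and with the same dependence on the game. The algorithm is analyzed by completing a square, and the self-bounding argument is reduced to one inequality between payoffs.

**Keywords:** Zero-Sum Games; Bandit Feedback; Tsallis-INF; Instance-Dependent Regret

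## 1 Introduction

With bandit feedback and an adversarial opponent, external regret of order $\sqrt T$ is generally the best possible. Ito et al. (2026) showed that much more can be achieved against a different benchmark: the payoff that the best pure strategy guarantees. They call the shortfall *Pure-Strategy Maximin Regret* (PSMR). Their main result, Theorem 1 of that paper, bounds the PSMR of Tsallis-INF in normal-form games when the opponent's actions are hidden.

Their proof has two layers. The first is a pair of external regret bounds, quoted from Zimmert and Seldin (2021) and Ito et al. (2025), which rest on the convex analysis of Follow-the-Regularized-Leader (FTRL). The second turns these into a logarithmic PSMR bound by tracking how often the opponent leaves the equilibrium. **How much of this machinery does the theorem need?**

We show that both layers reduce to elementary algebra. Every optimization in our proof is an instance of
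$$
2az-bz^2\le \frac{a^2}{b}\qquad(b>0),\qquad\text{with equality exactly when } z=\frac ab. \tag{1}
$$

**Contributions and Organization.**

- Section 2 fixes the model.
- Section 3.1 contains the entire proof, which invokes no outside result. One normalizing constant, used in (1) before and after a reward arrives, gives the external regret bound. One payoff inequality then gives the logarithmic PSMR bound.
- Section 3.2 lists the steps of earlier proofs that are no longer needed. Appendix A shows that nothing is lost in the numerical constants.

The lower bound of Ito et al. (2026) and their results on informed feedback and bilinear games are separate theorems, which we do not reprove.

### 1.1 Related Work

**Adversarial Bandits.** Tsallis-INF descends from the forecaster of Audibert and Bubeck (2009). Self-bounding arguments for bandits were developed by Wei and Luo (2018) and Zimmert and Seldin (2021). The statement of our Lemma 2 is essentially due to Zimmert and Seldin; see also Ito et al. (2025, Theorem 1). We keep several of their ideas: the closed form of the iterate, the optimal FTRL value as a potential, shifting the estimates by the observed loss, and maximizing a weighted regret bound term by term. The simplest earlier proof of such a lemma that we know is by Lee and Orabona (2025).

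The sum of reciprocals in our proof is a scalar form of the barrier of Batson et al. (2012), which Allen-Zhu et al. (2015) connected to the square-root regularizer. Similar rational one-step bounds appear in Allen-Zhu et al. (2017).

**Learning in Games.** Ito et al. (2025) analyze Tsallis-INF in self-play, and Ito et al. (2026) treat arbitrary opponents. When the opponent's actions are observed, Zhang (2026) obtains polylogarithmic regret against the Nash value in all matrix games, using a different algorithm.

## 2 Preliminary

**Problem Statement.** The learner and the adversary have finite action sets $\mathcal X$ and $\mathcal Y$, and the learner's utility is an unknown function $u:\mathcal X\times\mathcal Y\to[-1,1]$. Let $m=|\mathcal X|$, and let $\mathcal P$ be the set of distributions on $\mathcal X$.

In round $t$, the learner chooses $p^t\in\mathcal P$ from her past observations, and the adversary chooses $y^t$ using the whole history. Write $\mathbb E_t$ for expectation given the earlier rounds and $y^t$. Under this conditioning, the learner's action $x^t$ has law $p^t$. She observes only a reward $r_t\in[-1,1]$, which satisfies $\mathbb E_t[r_t\mid x^t]=u(x^t,y^t)$.

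**Properties of the Game.** The pure and mixed maximin values and their gap are
$$
v^*=\max_x\min_y u(x,y),\qquad v^{\rm mix}=\max_{p\in\mathcal P}\min_y\sum_xp_xu(x,y),\qquad \Delta^{\rm mix}=v^{\rm mix}-v^*\ge0 .
$$
A pair $(x^*,y^*)$ is a *strict pure-strategy Nash equilibrium* (strict PSNE) if the gaps
$$
\Delta^r_x=u(x^*,y^*)-u(x,y^*),\qquad \Delta^c_y=u(x^*,y)-u(x^*,y^*)
$$
are positive for all $x\ne x^*$ and $y\ne y^*$, respectively. In that case $v^*=u(x^*,y^*)$. Put $\Delta^c_{\min}=\min_{y\ne y^*}\Delta^c_y\in(0,2]$, with the value $2$ if $|\mathcal Y|=1$.

**Goal.** The PSMR and the external regret against an action $x$ are
$$
\mathrm{PSMR}_T=\mathbb E\sum_{t=1}^T\bigl(v^*-u(x^t,y^t)\bigr),\qquad
\mathrm{ER}_T(x)=\mathbb E\sum_{t=1}^T\bigl(u(x,y^t)-u(x^t,y^t)\bigr).
$$
Averaging $\mathrm{ER}_T(x)$ over a distribution that attains $v^{\rm mix}$ gives
$$
\mathrm{PSMR}_T\le\max_x\mathrm{ER}_T(x)-\Delta^{\rm mix}T. \tag{2}
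$$
If $m=1$, then $\mathrm{PSMR}_T\le0$, so we assume $m\ge2$.

## 3 Uninformed Learning in Normal-Form Games

### 3.1 Results and Analysis for Tsallis-INF

For $q\in\mathcal P$, let
$$
h(q)=\sum_x\bigl(\sqrt{q_x}-q_x\bigr)=\sum_x\sqrt{q_x}-1\in[0,\sqrt m-1].
$$
With the parameters $\alpha=\frac12$ and $\eta_t=\frac1{2\sqrt t}$ of Ito et al. (2026), the algorithm reads as follows.

> **Algorithm 1 (Tsallis-INF).** In each round $t=1,2,\dots$:
> 1. Let $p^t$ maximize $\langle q,\sum_{s<t}g^s\rangle+4\sqrt t\,h(q)$ over $q\in\mathcal P$.
> 2. Play $x^t\sim p^t$ and receive $r_t$.
> 3. Set $g^t_x=1-(1-r_t)\mathbf 1[x^t=x]/p^t_x$ for each $x$.

**Theorem 1** (Ito et al., 2026). *For every game, every adaptive adversary, and every $T\ge1$, Algorithm 1 satisfies $\mathrm{PSMR}_T\le36\sqrt{mT}$. Moreover:*

- *If $(x^*,y^*)$ is a strict PSNE, then* $\displaystyle \mathrm{PSMR}_T\le\frac{648}{\Delta^c_{\min}}\sum_{x\ne x^*}\frac{1+\log T}{\Delta^r_x}$.
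- *If the game has no PSNE, then* $\displaystyle \mathrm{PSMR}_T\le\frac{324\,m}{\Delta^{\rm mix}}$.

The last bound, like the original, has content only when $\Delta^{\rm mix}>0$. The absence of a PSNE does not force this, as the matrix with rows $(0,0)$, $(1,-1)$, $(-1,1)$ shows.

We first bound the external regret.

**Lemma 2.** *For every $x\in\mathcal X$,* $\displaystyle \mathrm{ER}_T(x)\le18\sum_{t=1}^T\frac{\mathbb E\,h(p^t)}{\sqrt t}$.

**Proof.** Define the centered loss estimates, their sums, and a potential by
$$
d^t_x=\frac{1-r_t}{2}\Bigl(\frac{\mathbf 1[x^t=x]}{p^t_x}-1\Bigr),\qquad
D^t=\sum_{s=1}^td^s,\qquad
\Phi_t=\max_{q\in\mathcal P}\bigl\{2\sqrt t\,h(q)-\langle q,D^t\rangle\bigr\}.
$$
Since $2\,\mathbb E_t[d^t_x]=\mathbb E_t[u(x^t,y^t)-u(x,y^t)]$, taking $q$ to be the point mass at $x$ gives
$$
\mathrm{ER}_T(x)=-2\,\mathbb E D^T_x\le2\,\mathbb E\Phi_T .
$$
As $\Phi_0=0$, it suffices to prove $\mathbb E_t[\Phi_t-\Phi_{t-1}]\le9h(p^t)/\sqrt t$. Fix $t$ and abbreviate $p=p^t$ and $d=d^t$. Because $\frac{1-r_t}2\in[0,1]$, the definition of $d$ gives
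$$
\langle p,d\rangle=0,\qquad d_x\ge-1,\qquad \mathbb E_t[p_xd_x^2]\le1-p_x. \tag{3}
$$

*Before the reward.* Since $g^s_x=r_s-2d^s_x$, the distribution $p$ maximizes
$$
f(q)=2\sqrt t\,h(q)-\langle q,D^{t-1}\rangle .
$$
Choose $\mu$ so that the numbers $w_x=D^{t-1}_x+\mu$ are positive and $\sum_xt/w_x^2=1$. This is possible because the sum falls continuously from $\infty$ to $0$ as $\mu$ rises from $-\min_xD^{t-1}_x$. For $q\in\mathcal P$,
$$
f(q)=\mu-2\sqrt t+\sum_x\bigl(2\sqrt t\sqrt{q_x}-w_xq_x\bigr). \tag{4}
$$
By (1), each summand is at most $t/w_x$, with equality exactly at $q_x=t/w_x^2$. These values form a distribution, so
$$
p_x=\frac t{w_x^2}>0,\qquad f(p)=\mu-2\sqrt t+\sum_x\frac t{w_x}.
$$
Also $w_x=\sqrt{t/p_x}\ge\sqrt2$, because either $t\ge2$ or $p_x=1/m$.

*After the reward.* The potential $\Phi_t$ is the maximum of $f(q)-\langle q,d\rangle$, which is (4) with $w_x$ replaced by $w_x+d_x>0$. Apply (1) again, keeping the same $\mu$, and use the first two facts in (3):
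$$
\Phi_t-f(p)\le\sum_x\Bigl(\frac t{w_x+d_x}-\frac t{w_x}\Bigr)
=\sum_xp_x\Bigl(\frac{d_x^2}{w_x+d_x}-d_x\Bigr)
\le\sum_x\frac{p_xd_x^2}{w_x-1}.
$$
Taking $q=p$ in the definition of $\Phi_{t-1}$ gives $f(p)-\Phi_{t-1}\le2(\sqrt t-\sqrt{t-1})h(p)$. Add the two bounds and use the last fact in (3):
$$
\mathbb E_t[\Phi_t-\Phi_{t-1}]\le2\bigl(\sqrt t-\sqrt{t-1}\bigr)h(p)+\sum_x\frac{1-p_x}{w_x-1}. \tag{5}
$$
The first term is at most $2h(p)/\sqrt t$. The second is at most $7h(p)/\sqrt t$, because $1-p_x\le2(1-\sqrt{p_x})$ and $w_x-1\ge\frac27w_x=\frac27\sqrt{t/p_x}$. ∎

**Proof of Theorem 1.** Lemma 2, together with $h\le\sqrt m$ and $\sum_{t\le T}t^{-1/2}\le2\sqrt T$, turns (2) into
$$
\mathrm{PSMR}_T\le36\sqrt{mT}-\Delta^{\rm mix}T .
$$
As in Ito et al. (2026), this gives the worst-case bound and, by (1) with $z=\sqrt T$, the bound $324m/\Delta^{\rm mix}$.

Now let $(x^*,y^*)$ be a strict PSNE, and put $\lambda=\Delta^c_{\min}/2\in(0,1]$. Every pair $(x,y)$ satisfies
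$$
v^*-u(x,y)\le(1+\lambda)\bigl(u(x^*,y)-u(x,y)\bigr)-\lambda\Delta^r_x. \tag{6}
$$
Indeed, the right side minus the left side equals $(1+\lambda)\Delta^c_y-\lambda\bigl(u(x,y)-u(x,y^*)\bigr)$. This is zero if $y=y^*$, and at least $\Delta^c_{\min}-2\lambda=0$ otherwise.

Sum (6) over the played pairs $(x^t,y^t)$ and take expectations. Lemma 2, the bound $h(q)\le\sum_{x\ne x^*}\sqrt{q_x}$, and then (1) yield
$$
\mathrm{PSMR}_T\le\mathbb E\sum_{t=1}^T\sum_{x\ne x^*}\Bigl(\frac{18(1+\lambda)}{\sqrt t}\sqrt{p^t_x}-\lambda\Delta^r_xp^t_x\Bigr)
\le\frac{81(1+\lambda)^2}{\lambda}\sum_{x\ne x^*}\sum_{t=1}^T\frac1{t\,\Delta^r_x}. \tag{7}
$$
Finally, $81(1+\lambda)^2/\lambda\le648/\Delta^c_{\min}$ and $\sum_{t\le T}1/t\le1+\log T$. ∎

### 3.2 Comparison with Earlier Proofs

The shortest complete route we could assemble from earlier work combines the regret analysis of Lee and Orabona (2025) with the reduction of Ito et al. (2026). The proof above shortens both parts.

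- **The regret bound.** Lee and Orabona first prove a local-norm lemma for FTRL. It uses first-order optimality, Bregman divergences, an auxiliary unconstrained iterate, and Taylor's theorem at an intermediate point. They then compare that point with the true iterate and compute a second moment in which one arm is treated separately. Here two applications of (1) to (4) replace the lemma and the comparison, and the second moment in (3) is a Bernoulli variance. No derivative is taken. Their analysis also uses half the learning rate of Algorithm 1, so it would need adjusting before it could give Theorem 1.

- **The reduction.** Ito et al. introduce the expected number $C$ of rounds with $y^t\ne y^*$ and prove two inequalities involving it. They apply the Cauchy–Schwarz and Jensen inequalities across rounds, solve an implicit inequality for $\mathrm{ER}_T(x^*)$, and maximize over $C$. Here (6) and one application of (1) replace these steps.

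Inequality (6) also explains why the two gaps multiply. By deviating, the opponent raises the payoff of a bad row by at most $2$, but concedes at least $\Delta^c_{\min}$ to the row $x^*$. The analysis can therefore keep a fraction $\Delta^c_{\min}/2$ of each row gap in every round.

## 4 Conclusion and Future Research

The PSMR guarantees of Tsallis-INF follow from a one-round potential bound, (5), and a one-round payoff bound, (6). The payoff bound does not involve the algorithm and holds equally in bilinear games. The potential bound relies on the objective being quadratic in $\sqrt q$. It would be useful to find an equally direct analysis of the hybrid regularizer that Ito et al. (2026) use in the bilinear setting.

## References

Z. Allen-Zhu, Y. Li, A. Singh, and Y. Wang. Near-optimal discrete optimization for experimental design: A regret minimization approach. arXiv:1711.05174, 2017.

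Z. Allen-Zhu, Z. Liao, and L. Orecchia. Spectral sparsification and regret minimization beyond matrix multiplicative updates. *STOC*, 2015.

J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41(6), 2012.

S. Ito, H. Luo, A. Maiti, T. Tsuchiya, and Y. Wu. Adversarial learning in games with bandit feedback: Logarithmic pure-strategy maximin regret. arXiv:2602.06348, 2026.

S. Ito, H. Luo, T. Tsuchiya, and Y. Wu. Instance-dependent regret bounds for learning two-player zero-sum games with bandit feedback. arXiv:2502.17625, 2025.

W.-C. Lee and F. Orabona. A best-of-both-worlds proof for Tsallis-INF without Fenchel conjugates. arXiv:2511.11211, 2025.

C.-Y. Wei and H. Luo. More adaptive algorithms for adversarial bandits. *COLT*, 2018.

Y. Zhang. Polylogarithmic Nash regret in matrix games with bandit feedback. arXiv:2609.34812, 2026.

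J. Zimmert and Y. Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *Journal of Machine Learning Research*, 22, 2021.

## Appendix A. Notes on the Constants

Ito et al. (2026) state their theorem in $O(\cdot)$ notation, so this appendix is not needed to prove it. Their proof does give explicit constants, and ours can match them.

Since $\sqrt t-\sqrt{p_x}\ge\sqrt t\,(1-\sqrt{p_x})$, the second term of (5) satisfies
$$
\sum_x\frac{1-p_x}{w_x-1}=\sum_x\frac{\sqrt{p_x}\,(1-p_x)}{\sqrt t-\sqrt{p_x}}\le\sum_x\frac{\sqrt{p_x}+p_x}{\sqrt t}\le\frac{\sqrt m+1}{\sqrt t}.
$$
Over $T$ rounds, this term sums to at most $2(\sqrt m+1)\sqrt T$, and the first term of (5) sums to at most $2(\sqrt m-1)\sqrt T$. Hence $\mathrm{ER}_T(x)\le2\,\mathbb E\Phi_T\le8\sqrt{mT}$, which we may use in (2). In (7), we may use $(1+\lambda)^2/\lambda\le3+1/\lambda$. With $S=\sum_{x\ne x^*}(1+\log T)/\Delta^r_x$, the resulting PSMR bounds are as follows.

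| Case | Ito et al. (2026) | This proof |
|---|---|---|
| Any game | $8\sqrt{mT}+2$ | $8\sqrt{mT}$ |
| Strict PSNE | $(361+361/\Delta^c_{\min})\,S$ | $(243+162/\Delta^c_{\min})\,S$ |
| $\Delta^{\rm mix}>0$ | $16m/\Delta^{\rm mix}+2$ | $16m/\Delta^{\rm mix}$ |
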